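# Databases with Values Missing Not at Random: Polynomial-Time Recovery for Local Missingness Graphs, and an NP-Hardness Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A database with missing values and a Missingness Graph (MG) determine a block-independent probabilistic database (BID). We ask whether this BID can be recovered efficiently when values are missing not at random and complete rows are exponentially rare. We consider MGs with bounded Markov blankets and with table entries that are at least inverse-polynomial. For these, the known graphical condition for recoverability in the limit (no self-censoring edge and no colluder) already gives polynomial-time algorithms. All BID probabilities can be recovered with small multiplicative error from the observed database alone, without knowing the graph. When the graph is known, its tables can be recovered too, and normalized counts of conjunctive queries can be estimated with small additive error.

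The second result depends on the directed structure. If the attributes follow a bounded-degree Markov random field instead, polynomially many rows still determine the answer to a single-attribute count. However, no polynomial-time algorithm approximates that answer to within a certain constant unless NP = RP. This holds for every fixed positive bound on the missingness rate, with the degree and the constant depending on that bound.

## 1 Introduction

Bertossi and Toumani [3] give a semantics to an observed database $D^\star$ that has missing values (MVs), written **na**. The rows of $D^\star$ are independent samples, and a Bayesian network, the *Missingness Graph* (MG), models how the MVs arise. Each row is replaced by the block of its possible completions, weighted by their conditional probabilities. Queries are posed to the resulting BID.

In practice, these probabilities have to come from the data. It is shown in [3] that they can be estimated consistently when values are missing at random. The general case is left open there, as is the problem of learning the MG. The estimator in [3] uses rows without any MV, and so do the usual identification formulas for values missing not at random. A wide table may have no such rows.

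**Example 1.** A survey has questions $X_1,\dots,X_d$. Each answer influences the next, so the MG has edges $X_j\to X_{j+1}$. Whether question $j$ is skipped is recorded by an indicator $I_j$, which depends on $X_{j+1}$. The last indicator depends on $X_1$.

The rows that show $X_1$ are a biased sample. Correcting the bias requires $X_2$. The rows that also show $X_2$ are biased again, which brings in $X_3$, and so on. If $d=200$ and every question is skipped with probability at least $0.2$, a row is complete with probability below $10^{-19}$. ■

Two questions arise. (a) *Can the BID be built from polynomially many rows, in polynomial time?* (b) *Can queries on the underlying database be answered with those resources?* We make the following contributions.

1. We answer (a) positively for all MGs that have no self-censoring edge and no colluder, provided the partially observed attributes have bounded Markov blankets and the table entries are at least inverse-polynomial. The algorithm is not given the graph. When the table entries are bounded below by a constant, $O(h^2\varepsilon^{-2}\log d)$ rows determine every block with at most $h$ MVs to within a factor $e^{\pm\varepsilon}$ (Theorem 1).

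2. We answer (b) positively for normalized counts of conjunctive queries when, in addition, the graph is given and all nodes other than fully observed sources have bounded blankets. We recover all tables of the MG in polynomial time, with no restriction on treewidth (Theorem 2). Neither algorithm needs MVs to be rare.

3. We show that (a) does not imply (b). When the attributes follow a bounded-degree Markov random field, Theorem 1 still applies. Yet approximating a single-attribute count is NP-hard under randomized reductions, even with the model given and with access to rows sampled from it (Theorem 3).

The exponents of our polynomials depend on the blanket bound. We do not treat MGs with latent variables.

Section 2 gives background, and Section 3 states the assumptions. Sections 4, 5 and 6 present the three results. Section 7 discusses related work, and Section 8 concludes. The Appendices contain the remaining proofs.

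## 2 Background and Preliminaries

**Observed Databases.** We consider one relation with attributes $X_1,\dots,X_d$, where $d\ge2$. Each attribute has a finite domain that contains $0$. The attributes $X_j$ with $j\in V$ are *partially observed*, and the others are *fully observed*. For $j\in V$, the indicator $I_j$ is $1$ when $X_j$ is missing and $0$ otherwise.

Attributes and indicators are both called *variables*. There are $m\le 2d$ variables, and their joint distribution $p$ is the *full law*. The *pattern* of an assignment $y$ is the set of those $j$ for which $y$ sets $I_j=1$. We write $y^{T\leftarrow0}$ for $y$ with the variables in $T$ set to $0$.

Draw $n$ independent assignments from $p$. Their attribute values form the *underlying* database $D$, which is a bag. Replacing $X_j$ by **na** wherever $I_j=1$ gives the *observed* database $D^\star$.

**BIDs.** The *block* of an observed row with pattern $M$ consists of all ways of filling in the attributes $X_M$. A completion $y$ has probability
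$$g_M(y):=p(y_{X_M}\mid y_{-X_M}),$$
where the condition includes all indicators. Blocks are independent. This is the BID of [3].

**Missingness Graphs.** An MG is a Bayesian network on the variables, with no edge from an indicator to an attribute [13]. We omit the nodes for the observed versions of the attributes, which are deterministic. A *qualitative* MG is the graph without its tables. The *Markov blanket* of a node consists of its parents, its children and its children's other parents.

A *self-censoring edge* is an edge $X_j\to I_j$. A *colluder* is a pair of edges $X_j\to I_l\leftarrow I_j$.

## 3 Local Missingness Models

We state our assumptions in terms of the full law, so that they apply to both directed and undirected models.

**Definition 1.** Let $0<\zeta\le1/2$.

(a) $p$ is *$\zeta$-positive* if, for every $s$, every assignment to $s$ variables has probability at least $\zeta^s$.

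(b) A set $B_v$ of variables other than $v$ is a *blanket* of $v$ if $p(y_v\mid y_{-v})$ depends only on $y_v$ and $y_{B_v}$.

(c) $p$ has *no self-censoring* (NSC) if, for each $j\in V$, the variables $X_j$ and $I_j$ are independent given all the others. ■

Condition (c) is from [15, 16]. Condition (a) implies that every domain has at most $1/\zeta$ values. An MG whose table entries are all at least $\zeta$ is $\zeta$-positive, and its Markov blankets are blankets. If it has no self-censoring edge and no colluder, then $I_j$ is outside the Markov blanket of $X_j$, so NSC holds.

The block probabilities and the distribution of observed rows together determine the full law. Recoverability of the BID in the limit is therefore the same as identifiability of the full law. Nabi, Bhattacharya and Shpitser [14] proved that the latter holds exactly for the graphs with no self-censoring edge and no colluder. Our other assumptions do not remove these two obstacles.

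**Example 2.** Let all attributes be binary, and let all tables not mentioned be uniform.

For an edge $X_j\to I_j$, give each value of $X_j$ probability $1/4$ jointly with $I_j=0$. Jointly with $I_j=1$, give the two values probabilities $(1/6,1/3)$ in one model and $(1/3,1/6)$ in the other.

For a colluder, let $I_l$ be uniform when $I_j=0$. When $I_j=1$, let the probabilities of $I_l=1$ for the two values of $X_j$ be $(1/3,2/3)$ in one model and $(2/3,1/3)$ in the other.

In both cases, the two models have the same distribution of observed rows and different blocks. ■

## 4 Recovering the BID from Data Alone

**Theorem 1.** (BID recovery) For every $b\ge1$ there are a constant $c$ and an algorithm with the following property. Let $p$ be $\zeta$-positive and NSC, and let every partially observed attribute have a blanket of size at most $b$. The algorithm receives the schema, $\zeta$, $h\le d$, $\varepsilon\in(0,1)$, and an observed database with
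$$n\ \ge\ \zeta^{-c}\,h^2\varepsilon^{-2}\log d$$
rows. It receives no graph, and runs in time $(nd/\zeta)^c$.

With probability at least $0.99$, it outputs a weight function on completions, computable in polynomial time. For every possible observed row with at most $h$ MVs, the weights normalized over its block are all within a factor $e^{\pm\varepsilon}$ of the true probabilities. ■

Taking $h=d$ covers every row. A block can be exponentially large, and writing it out takes polynomial time per tuple.

The algorithm estimates the *local ratios*
$$\rho_v(y):=\log p(y)-\log p(y^{v\leftarrow0}).$$
The ratio $\rho_v$ depends only on $v$ and its blanket. As in Brook's lemma [6, 4], for $T=\{u_1,\dots,u_a\}$ we have
$$\log p(y)-\log p(y^{T\leftarrow0})=\sum_{i=1}^a\rho_{u_i}\big(y^{\{u_1,\dots,u_{i-1}\}\leftarrow0}\big).\tag{1}$$
Normalizing over $y_T$ gives two facts.

**(T1)** $p(y_T\mid y_{-T})$ depends only on $y_T$ and on the blankets of the variables in $T$.

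**(T2)** If the ratios in (1) are known to within $e$, then $\log p(y_T\mid y_{-T})$ is known to within $2ae$.

**Lemma 1.** (local ratios) Let $p$ be as in Theorem 1, and let $\eta\in(0,1)$. For a suitable $c=c(b)$, from $n\ge\zeta^{-c}\eta^{-2}\log d$ rows one can compute, in time $(nd/\zeta)^c$, polynomial-time functions $\hat\rho_v$ with the following property. With probability at least $0.99$, we have $|\hat\rho_v(y)-\rho_v(y)|\le\eta$ for every $y$ and every variable $v$ that has a blanket of size at most $b$. ■

Theorem 1 follows by taking $\eta=\varepsilon/(2h)$, and using (1) and (T2) with $T=X_M$.

The proof of Lemma 1 is in Appendix A. A local ratio cannot always be read from the data, because a blanket may contain both $X_l$ and $I_l$, and no row shows $X_l$ when $I_l=1$. We proceed by induction on the pattern. By NSC, the ratio for a missing attribute equals its ratio in a pattern with one MV fewer. By locality, only patterns of bounded size need to be treated.

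**Example 3.** (ex. 1 cont.) Let $d=2$, with binary attributes. The tuples $00$ and $11$ have probability $0.4$ each, and the other two have probability $0.1$ each. An attribute is missing with probability $0.2$ if the other one is $0$, and with probability $0.6$ otherwise. Observed rows have these probabilities:

| | $X_2=0$ | $X_2=1$ | **na** |
|---|---|---|---|
| $X_1=0$ | 0.256 | 0.032 | 0.072 |
| $X_1=1$ | 0.032 | 0.064 | 0.144 |
| **na** | 0.072 | 0.144 | 0.184 |

By NSC, the row $(0,\mathbf{na})$ splits in the proportion $0.256:0.032$, that is, into $0.064+0.008$. Likewise, $(1,\mathbf{na})$ splits into $0.048+0.096$. So, when $X_2$ is missing, changing $X_1$ from $0$ to $1$ multiplies the probability by $3/4$ if $X_2=0$, and by $12$ if $X_2=1$.

By NSC again, these factors also apply when both attributes are missing. Using the symmetry of the table, the block of $(\mathbf{na},\mathbf{na})$ has probabilities $(4,3,3,36)/46$. ■

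## 5 Recovering the Tables and Answering Queries

Local ratios give unnormalized weights. Answering a query from them requires a sum over exponentially many tuples. With the tables of the MG, we could sample complete rows instead.

**Theorem 2.** (table recovery) For every $b\ge1$ there are a constant $c$ and an algorithm with the following property. Consider an MG such that:

(a) it has no self-censoring edge and no colluder;

(b) all its table entries are at least $\zeta$;

(c) every node, other than a fully observed source, has a Markov blanket of size at most $b$.

The algorithm receives the qualitative MG, $\zeta$, $\varepsilon\in(0,1)$, and $n\ge\zeta^{-c}d^4\varepsilon^{-2}\log d$ observed rows. It runs in time $(nd/\zeta)^c$. With probability at least $0.98$, it outputs tables for the graph whose law $\hat p$ satisfies $e^{-\varepsilon}\le\hat p(y)/p(y)\le e^{\varepsilon}$ for every $y$. ■

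If the local ratios were exact, the tables could be read off in reverse topological order: from $\rho_v$, subtract the contributions of the children of $v$. With estimated ratios, the error bound for this procedure grows by a constant factor at every level of the graph.

To prevent this growth, after each new table we correct *all* tables found so far by one linear program. The linearized map from tables to local ratios has a left inverse of norm at most $2m$, whatever the graph and the tables. Each correction therefore brings the error back to the same level. The proof is in Appendix B.

For a Boolean conjunctive query $Q$ with $k$ atoms, let $\#Q[D]$ be its answer under bag semantics. This is the number of $k$-tuples of rows that match its atoms.

**Corollary 1.** Under the assumptions of Theorem 2, $\#Q[D]/n^k$ can be estimated from $D^\star$ and the qualitative MG to within $\varepsilon$, with probability at least $0.9$, in randomized polynomial time. It suffices that $n\ge\zeta^{-c}k^2d^4\varepsilon^{-2}\log d$, for a suitable $c=c(b)$. ■

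**Proof:** Let $a$ be the probability that $k$ independent rows match the atoms. The mean of $\#Q[D]/n^k$ is within $k^2/n$ of $a$. Changing one row changes this quantity by at most $k/n$. So it is within $\varepsilon/3$ of $a$ with probability at least $0.99$ [12].

Apply Theorem 2 with accuracy $\varepsilon/(6k)$. The matching probability under $\hat p$ is then within $\varepsilon/3$ of $a$. Estimate it to within $\varepsilon/3$ by sampling from the recovered tables. ■

## 6 Hardness without a Directed Factorization

One might expect Corollary 1 to need only locality. Inference in an undirected model is hard, but here we also have samples from the model, and almost all their values may be visible. The next theorem shows that the samples need not help.

Call $p$ a *$(b,\zeta,q)$-field* if the following hold:

- The law of the attributes is proportional to a product of positive factors, each on at most $b$ attributes.
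- The indicators are independent given the attributes. Each $I_j$ depends on at most $b$ attributes, none of which is $X_j$.
- Every attribute is missing with probability at most $q$, whatever the attribute values.
- $p$ is $\zeta$-positive, and all variables have blankets of size at most $b$.

Such a law is NSC, so Theorem 1 applies to it.

**Theorem 3.** (a gap between rows and time) For every rational $q\in(0,1)$ there are constants $b$ and $\zeta$ for which the following hold. Consider the problem of estimating $p(X_j\in A)$, for a given attribute $X_j$ and set of values $A$, from observed rows of a $(b,\zeta,q)$-field.

(a) With unlimited time, $O(d^2\varepsilon^{-2}\log d)$ rows suffice for error $\varepsilon$, with probability at least $0.99$. No description of $p$ is needed.

(b) Unless NP = RP, no randomized algorithm running in time polynomial in $d$ achieves error $q/24$ with probability at least $2/3$ on all such fields. This holds even if the algorithm is also given the factors and the tables of the indicators. ■

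Error $q/2$, plus sampling error, is trivial to achieve: count each **na** as half a match. Part (b) says that, in the worst case, efficient algorithms improve on this by at most a constant factor. If $I_j$ depended only on fully observed attributes, inverse-probability weighting would solve the problem.

Part (a) follows from Lemma 1 and (T2), with $T$ the set of all variables. Part (b) is proved in Appendix C. Its difficulty is that the reduction must produce correctly distributed observed rows, although it cannot sample the underlying ones.

We let the attributes be the gates of a noisy circuit, in which a faulty gate outputs a random value. We arrange that *only faulty gates are ever observed*, so the visible values are noise. Splitting a bit among the inputs of each gate achieves this without self-censoring. The circuit is fault-tolerant and is closed into a loop. Almost always, its only consistent state encodes the satisfying assignment of a formula.

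## 7 Related Work

MGs and recoverability are surveyed in [13]. Identification under NSC is due to Shpitser [16] and to Sadinle and Reiter [15], and semiparametric estimation under NSC is studied in [11]. The graphical criterion is from [14]. The induction in Appendix A is a local and quantitative form of these identification arguments.

Van den Broeck et al. [19] give consistent closed-form estimators of network tables for data missing at random, and for some other cases. Guo and Nabi [9] give recursive weighting estimators for a wide class of MGs. Structure learning with MVs is studied in [7, 17]. The guarantees in these works are asymptotic in the number of rows. Yang and Chen [22] use local imputation models under a different identifying assumption. We know of no earlier bounds that are polynomial in the number of attributes for the classes in Theorems 1 and 2.

For complete data, Abbeel, Koller and Ng [1] learn bounded-degree factor graphs from local conditional probabilities. Our search for a stable conditioning set follows the neighborhood tests of Bresler, Mossel and Sly [5]. Ising models with independent erasures are learned in [8].

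The #P-hardness result in [3] concerns exact query probabilities on a worst-case observed database. Theorem 3 concerns additive approximation on sampled data, with a growing number of attributes. Computational limits for estimation with MVs are studied in [20] under a contamination model.

The fault-tolerant circuit in Appendix C uses von Neumann's multiplexing [21], with random wiring similar to that in [10]. The use of a cyclic circuit to force a fixed point is familiar from computation with closed timelike curves [2].

## 8 Conclusions

For MGs with bounded blankets and table entries at least inverse-polynomial, the graphs whose BID is recoverable in the limit are also those for which it is recoverable in polynomial time. Recovering the BID and answering queries are nevertheless different problems. The first needs no graph. For the second, a known sparse directed factorization suffices, whereas locality alone does not, unless NP = RP.

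We leave open whether Theorem 2 holds for arbitrary table entries, with a bound on the in-degree only, or without being given the graph.

## A Appendix: Proof of Lemma 1

Call a variable *local* if it has a blanket of size at most $b$. We obtain error $O(\eta)$, with a constant depending only on $b$. Rescaling $\eta$ then gives the lemma. The procedure is run for every variable. If a step fails for a variable that is not local, the output for that variable is arbitrary.

**Step 1: Conditional probabilities of visible values.** Let $M\subseteq V$ with $|M|\le b+1$. Let $v$ be a local variable that is either an attribute outside $X_M$, or an indicator $I_j$ with $j\in M$. Put $T=\{v\}\cup X_M$ and
$$f_{v,M}(y):=p(y_v\mid y_{-T}).$$
Say that $y$ has *type* $M$ if all its indicators, except possibly $v$, agree with the pattern $M$. We estimate $\log f_{v,M}$ at all such $y$.

Call a set $S$ of variables *readable* if it is disjoint from $T$, and contains $I_l$ whenever $l\in V$ and $X_l\in S\cup\{v\}$. Unions of readable sets are readable. If $S$ is readable and $y$ has type $M$, then the indicators just required are $0$ in $y$. Hence an observed row shows whether its assignment agrees with $y$ on $S\cup\{v\}$.

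By (T1), $f_{v,M}$ depends only on $v$ and on at most $b(b+2)$ variables outside $T$. Adding the required indicators gives a readable set $S^*$ of size at most $t:=2b(b+2)+1$. It satisfies
$$p(y_v\mid y_S)=f_{v,M}(y)\quad\text{for every readable }S\supseteq S^*.\tag{2}$$

There are at most $(1+2d/\zeta)^{2t+1}$ events that fix at most $2t+1$ variables. Each has probability at least $\zeta^{2t+1}$. By the Chernoff bound, with probability at least $0.99$, all the visible ones have empirical frequency within a factor $e^{\pm\eta/2}$ of their probability. Assume this from now on. For each readable $S$ with $|S|\le2t$, the empirical log-conditional probability $\lambda_S(y)$ is then within $\eta$ of $\log p(y_v\mid y_S)$.

Call a readable set $S$ with $|S|\le t$ *stable* if
$$|\lambda_S(y)-\lambda_{S\cup S'}(y)|\le2\eta$$
for every readable $S'$ with $|S'|\le t$ and every $y$ of type $M$. By (2), $S^*$ is stable. So exhaustive search finds some stable set $S$ in polynomial time. Taking $S'=S^*$ shows that $\lambda_S$ is within $3\eta$ of $\log f_{v,M}$.

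**Step 2: Small patterns.** We use induction on $a=0,\dots,b+1$. For all local $v$, we construct estimates $\tilde\rho_v$ with error at most $e_a$ on assignments whose pattern has size at most $a$. Here $e_0=6\eta$ and $e_a=6\eta+4a\,e_{a-1}$.

Let $y$ have pattern $M$, with $|M|=a$. For $j\in M$, NSC gives
$$\rho_{X_j}(y)=\rho_{X_j}(y^{I_j\leftarrow0}).$$
The right side is known to within $e_{a-1}$. By (T2), we therefore know $\log g_M$ to within $2a\,e_{a-1}$ at assignments with pattern $M$. By induction and (T2), we also know it to this accuracy at assignments with pattern $M\setminus\{j\}$. For $a=0$, we simply have $g_M=1$.

Now let $v$ be as in Step 1. We have $p(y)=p(y_{-T})\,f_{v,M}(y)\,g_M(y)$, and the first factor does not involve $v$. Hence
$$\rho_v(y)=\log\frac{f_{v,M}(y)\,g_M(y)}{f_{v,M}(y^{v\leftarrow0})\,g_M(y^{v\leftarrow0})}.$$
Both assignments have type $M$, and all four factors have been estimated. The total error is at most $e_a$. The only remaining case is $v=I_j$ with $j\notin M$, where $\rho_v(y)=0$.

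For fixed $v$ and $M$, this construction involves a number of attributes that is bounded in terms of $b$. So its result can be tabulated in polynomial time.

**Step 3: Arbitrary patterns.** Put $e=e_{b+1}$ and fix a local variable $v$. Let $J$ be the set of indicators $I_l$ such that
$$|\tilde\rho_v(y)-\tilde\rho_v(y^{I_l\leftarrow0})|>2e$$
for some $y$ whose pattern has size at most $b+1$. The tables from Step 2 give $J$ in polynomial time. The true ratio $\rho_v$ depends on every member of $J$, so $J\subseteq B_v\cup\{v\}$.

Define $\hat\rho_v(y)$ by setting all indicators outside $J$ to $0$ and evaluating $\tilde\rho_v$.

To bound the error, first set the indicators outside $B_v\cup\{v\}$ to $0$. This does not change $\rho_v$, and it leaves a pattern of size at most $b+1$. Then set the other indicators outside $J$ to $0$, one at a time. Each such step changes $\rho_v$ by at most $4e$. Thus $|\hat\rho_v-\rho_v|\le(4b+5)e=O(\eta)$. ■

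## B Appendix: Proof of Theorem 2

Number the variables $1,\dots,m$ in topological order, with the $r$ fully observed sources first. Put
$$\eta:=\frac{\varepsilon}{(b+1)(33bm)^2}.$$
With probability at least $0.99$, relative frequencies give the tables of those $r$ sources to within a factor $e^{\pm\eta}$. With probability at least $0.99$, Lemma 1 gives $\hat\rho_v$ to within $\eta$ for all $v>r$. Assume both events.

For a value $a$ of $v$ and an assignment $u$ to its parents, parameterize the table by
$$P_\theta(a\mid u)\propto\exp\theta_v(a\mid u),\qquad\theta_v(0\mid u)=0.$$
Let $\theta^*$ be the true parameters. All norms are maximum norms. Define
$$\ell_v^\theta(y):=\log P_\theta(y_v\mid y_{pa(v)}),\qquad L_t^\theta:=\sum_{v\ge t}\ell_v^\theta,\qquad\nabla_vF(y):=F(y)-F(y^{v\leftarrow0}).$$
Each $\ell_v^\theta(y)$ is $2$-Lipschitz in $\theta$. The operator $\nabla_v$ annihilates all terms except those of $v$ and its at most $b$ children. In particular, $\rho_v=\nabla_vL_t^{\theta^*}$ for $v\ge t$.

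Let $h$ be a direction in parameter space, so that $h_v(0\mid u)=0$. The derivative of $L_t^\theta$ in direction $h$ is
$$A_h(y):=\sum_{v\ge t}\Big(h_v(y_v\mid y_{pa(v)})-\sum_aP_\theta(a\mid y_{pa(v)})\,h_v(a\mid y_{pa(v)})\Big).$$
By Hoeffding's lemma, $0\le\log\mathbb Ee^H-\mathbb EH\le\|h\|^2/2$ for a random variable with $|H|\le\|h\|$. Applying this to each table gives, for $v\ge t$,
$$\big|\nabla_v\big(L_t^{\theta+h}-L_t^\theta-A_h\big)\big|\le(b+1)\|h\|^2.\tag{3}$$

**Lemma 2.** (stability) Let $\theta$ be arbitrary, and let $h=(h_v)_{v\ge t}$. If $|\nabla_vA_h|\le\alpha$ everywhere, for all $v\ge t$, then $\|h\|\le2m\alpha$.

**Proof:** Fix $y_{<t}$. Setting the other variables to $0$ one at a time shows that any two values of $A_h$ differ by at most $2m\alpha$.

Now fix $v\ge t$, the values $y_{<v}$, and $y_v=a$. Draw the later variables from the tables $P_\theta$, and let $E(a)$ be the resulting mean of $A_h$. The terms of later variables have mean zero, and those of earlier variables do not depend on $a$. Hence
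$$E(a)-E(0)=h_v(a\mid y_{pa(v)}).$$
The left side has absolute value at most $2m\alpha$. ■

**The Algorithm.** For $t=m,m-1,\dots,r+1$, we compute $(\theta_v)_{v\ge t}$ such that
$$\max_{v\ge t}\|\theta_v-\theta^*_v\|\le8m\eta.\tag{4}$$
Assume (4) for $t+1$. This assumption is vacuous when $t=m$.

*Extension.* Keep $\theta_v$ for $v>t$. For each $a\ne0$ and each $u$, let $y$ have $y_t=a$, $y_{pa(t)}=u$, and zeros elsewhere. Set
$$\theta_t(a\mid u):=\hat\rho_t(y)-\nabla_tL_{t+1}^\theta(y).$$
With exact inputs, this formula returns $\theta^*_t(a\mid u)$. So every parameter with $v\ge t$ now has error at most $\eta+4b\cdot8m\eta\le33bm\eta$.

*Correction.* By linear programming, find $h=(h_v)_{v\ge t}$ such that
$$\big|\nabla_v(L_t^\theta+A_h)(y)-\hat\rho_v(y)\big|\le2\eta$$
for every $v\ge t$ and every $y$ that is zero outside $v$ and its Markov blanket. There are at most $m\zeta^{-(b+1)}$ such pairs $(v,y)$.

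The vector $h^*=\theta^*-\theta$ is feasible by (3), since $(b+1)(33bm\eta)^2\le\eta$. Any feasible $h$ therefore satisfies $|\nabla_vA_{h-h^*}|\le4\eta$ at the tested assignments. The same bound holds everywhere, because this function depends only on $v$ and its Markov blanket. Lemma 2 gives $\|h-h^*\|\le8m\eta$. Replacing $\theta$ by $\theta+h$ establishes (4).

At the end, every table entry is correct to within a factor $e^{\pm16m\eta}$. So $\hat p$ is correct to within a factor $e^{\pm16m^2\eta}$, and $16m^2\eta\le\varepsilon$. All parameters stay within $1+\log(1/\zeta)$ of zero. Rounding to $O(\log(d/(\varepsilon\zeta)))$ bits at each step therefore changes only the constants. ■

## C Appendix: Proof of Theorem 3(b)

Put $\delta=q/3$. Constants in this appendix may depend on $\delta$. Boolean values are written $\pm1$.

A *circuit* is a finite set of gates, possibly with cycles. Gate $v$ has a nonempty set $In(v)$ of other gates as inputs, and computes a function $\phi_v$ of their values. In a random *fault pattern* $\omega$, each gate independently is *working* with probability $\delta$. Otherwise, it is *stuck* at a uniformly random value.

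A vector $z$ of gate values *solves* $\omega$ if $z_v=\phi_v(z)$ at every working gate, and every stuck gate has its stuck value. Let $Z(\omega)$ be the number of solutions. Let $\Pi$ be the distribution on pairs $(\omega,z)$ that is proportional to $\Pr(\omega)\,\mathbf 1[z\text{ solves }\omega]$. Its marginals are
$$\Pi(\omega)=\frac{\Pr(\omega)Z(\omega)}{\mathbb EZ},\qquad\Pi(z)\propto\prod_v(1+\delta e_v),\quad\text{where }e_v:=z_v\phi_v(z).$$

### C.1 Hiding the State of a Circuit

**Lemma 3.** From a circuit of bounded fan-in and fan-out, one can construct in polynomial time a $(b,\zeta,q)$-field with one attribute $X_v$ for each gate, such that:

(a) $X_v$ has a component $z_v$, and the vector $z$ has law $\Pi(z)$;

(b) observed rows can be sampled in polynomial time, up to total variation distance $\mathbb E|Z-1|$.

The constants $b$ and $\zeta$ depend only on $\delta$ and on the degree bound.

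**Proof:** Put $\pi_0=1-3\delta$ and $\pi_1=1-\delta/2$. For $e=\pm1$, the number $(1-\delta)^2/(1+\delta e)$ lies strictly between $\pi_0$ and $\pi_1$. So there is $\gamma_e\in(0,1)$ with
$$\gamma_e\pi_1+(1-\gamma_e)\pi_0=\frac{(1-\delta)^2}{1+\delta e}.\tag{5}$$

*The field.* Draw $z$ from $\Pi$. Independently for each gate $v$, draw a bit $c_v$ that is $1$ with probability $\gamma_{e_v}$. Split it into uniformly random *shares* $(c_{v,u})_{u\in In(v)}$ whose XOR is $c_v$. Attribute $X_u$ consists of $z_u$ and all shares $c_{v,u}$ with $u\in In(v)$. Finally, each $X_v$ is observed, independently, with probability $\pi_{c_v}$.

The law of the attributes has one positive factor for each gate $v$, on $X_v$ and $X_{In(v)}$. The indicator $I_v$ depends only on $X_{In(v)}$, and it equals $1$ with probability at most $q$. Every variable occurs in boundedly many factors. So blankets are bounded, and single-variable conditional probabilities are bounded below by a constant $\zeta$. The latter implies $\zeta$-positivity.

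*A second description.* Draw $(\omega,z)$ from $\Pi$. Observe each stuck gate with probability $1-\delta$, and never observe a working gate. Given $z$, these events are independent. Gate $v$ is stuck with conditional probability $(1-\delta)/(1+\delta e_v)$, so it is observed with the probability in (5).

Thus $(z,I)$ has the same law as in the field. To complete the description, draw the bits $c_v$ from their conditional law given $(z,I)$, and then the shares. Under that law the bits are independent, and the distribution of $c_v$ depends only on $e_v$ and $I_v$.

*Simulation.* In the second description, the observed row can be generated from $\omega$ alone. The indicators depend only on $\omega$, and each visible $z_v$ is a stuck value. For the shares of $c_v$, there are two cases.

- Some input of $v$ is unobserved. Then the visible shares of $c_v$ are independent uniform bits.
- All inputs of $v$ are observed. Then they are all stuck, so $\omega$ determines $\phi_v(z)$. It also determines $z_v$, whether $v$ is stuck or working. Hence $e_v$ is known, and $c_v$ and its shares can be drawn correctly.

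Run this procedure with $\omega$ drawn from $\Pr$ instead of $\Pi$. The total variation error is at most $\frac12\mathbb E\,|Z/\mathbb EZ-1|\le\mathbb E|Z-1|$. ■

### C.2 A Circuit with a Unique Solution

**Lemma 4.** Let $\varphi$ be a Boolean formula of sufficiently large size $s$, in $r\le s$ variables, with a unique satisfying assignment $w^*$. From $\varphi$ one can construct, in randomized polynomial time, a circuit of bounded fan-in and fan-out, together with sets of gates $U_1,\dots,U_r$, with the following property.

Let $G$ be the event that $\omega$ has exactly one solution $z$ and that, for every $i$, the average of $w_i^*z_v$ over $v\in U_i$ is at least $\delta/2$. Then, over both the construction and $\omega$,
$$\mathbb E\big[(1+Z)\,\mathbf 1_{\neg G}\big]\le2^{-s}.$$

**Proof:** Fix an odd $k$ such that
$$\kappa:=k\,e^{-(k-1)\delta^2/8}\le1/16.$$
A *bundle* is a list of $N=Cs$ gates, for a large constant $C$. A state $x\in\{\pm1\}^N$ of a bundle, with average $\bar x$, *encodes* $a\in\{\pm1\}$ if $a\bar x\ge\delta/2$.

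**Layers.** A *layer* computes a Boolean function of one or two bundles. For each input bundle, it draws $k$ independent uniform permutations $\sigma_1,\dots,\sigma_k$ of $\{1,\dots,N\}$. Its $i$-th gate takes the majority of the entries $\sigma_1(i),\dots,\sigma_k(i)$ of each input bundle, and then applies the Boolean function. A *copy layer* computes the identity. Different layers are independent.

The following facts concern fixed input states. Probabilities are over the permutations and the faults.

**(L1)** *The output average deviates from its mean by more than $u$ with probability at most $2e^{-\Omega(Nu^2)}$.*

A transposition in one permutation, or a change of one fault, alters at most two outputs. So the bounded-differences inequality for permutations applies [12].

**(L2)** *If the inputs encode values, the output encodes the correct result, except with probability $e^{-\Omega(N)}$.*

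For a fixed gate, the $k$ entries read from a bundle are independent uniform samples. By Hoeffding's inequality, their majority is wrong with probability at most $\kappa$. Hence the output, multiplied by the correct result, has mean at least $\delta(1-4\kappa)\ge3\delta/4$. Now apply (L1).

**(L3)** *After $O(\log N)$ copy layers, any state encodes some value with probability bounded below by a positive constant.*

Given the permutations of the first layer, its outputs are independent, each with variance $1-\delta^2$. By the Berry–Esseen theorem, for any constant $R$ we get $|\bar x|\ge R/\sqrt N$ with probability bounded below. By symmetry, suppose that $\bar x>0$.

Let $\mu(u)$ be the mean of the majority of $k$ independent signs that have mean $u$. A copy layer maps the average $\bar x$ to $\delta\mu(\bar x)$ in expectation. The derivative of $\mu$ is proportional to $(1-u^2)^{(k-1)/2}$, so $\mu$ is concave on $[0,1]$. Also, $\mu(0)=0$ and $\mu(\delta/2)\ge1-2\kappa\ge3/4$. Hence $\delta\mu(u)\ge3u/2$ on $[0,\delta/2]$.

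By (L1), the average therefore grows by a factor of at least $5/4$ in each layer until it reaches $\delta/2$, except with probability
$$\sum_{i\ge0}2\exp\big(-\Omega(R^2(5/4)^{2i})\big).$$
This is below $1/2$ for large $R$. After that, (L2) maintains the encoding.

**(L4)** *Two states that encode the same value, passed through the same $\lceil\log_2N\rceil$ copy layers with the same faults, become equal with probability $1-o(1)$.*

For a fixed gate, switch its $k$ entries from one state to the other, one at a time. A switch changes the majority only if the two states differ at that entry and the other $k-1$ entries sum to zero. These two events are independent, and the second has probability at most $e^{-(k-1)\delta^2/8}$.

So, as long as both states encode the value, each layer multiplies their expected Hamming distance by at most $\kappa$. The claim follows from (L2) and Markov's inequality.

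**Funnels.** Pass any three states through common copy layers. Apply (L3) to each of them in turn, using (L2) to maintain the encodings already obtained. Two of the three then encode the same value, and (L4) applies to them. Thus, within $O(\log N)$ layers, two of the states merge with probability bounded below. Merged states stay merged.

A *funnel* is a sequence of $O(sN\log N)$ copy layers, long enough that any three given states remain distinct with probability at most $2^{-3N-2sN}$. By a union bound over triples,
$$\Pr(\text{the map computed by a funnel has more than two values})\le2^{-2sN}.\tag{6}$$
Let $x_{+1}$ and $x_{-1}$ be the images of the two constant states. By (L2), $x_a$ encodes $a$, except with probability $\mathrm{poly}(N)e^{-\Omega(N)}$. Call the funnel *sound* if these two states encode their values and form its whole image.

**The Circuit.** Let $F(w)=w$ if $w$ satisfies $\varphi$. Otherwise, let $F(w)$ be $w$ with its first bit negated. The only fixed point of $F$ is $w^*$.

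Take an acyclic Boolean circuit for $F$ of size $O(s)$, with fan-in and fan-out at most two. Replace each of its gates by a layer. Pass its $i$-th output through two funnels in series, and let $U_i$ be the last bundle of the second funnel. Close the loop by using $U_i$ as the $i$-th input. Fan-in and fan-out are at most $2k$.

For fixed $\omega$, one trip around the loop is a map $\Psi$ on the states of $(U_1,\dots,U_r)$. Solutions correspond bijectively to fixed points of $\Psi$.

Write $x^1_{i,a}$ and $x^2_{i,a}$ for the images of the constant state $a$ under the first and second funnels of output $i$. Put $x^2_w=(x^2_{i,w_i})_i$. Consider these events:

1. All funnels are sound.
2. For every $w$, the layers for $F$ followed by the first funnels map $x^2_w$ to states that encode $F(w)$.
3. For all $i$ and $a$, the second funnel of output $i$ maps $x^1_{i,a}$ to a state that encodes $a$.

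In events 2 and 3, the starting state is independent of the layers it passes through. By (L2) and (6), all three events hold except with probability
$$\beta\le2^r\,\mathrm{poly}(N)\,e^{-\Omega(N)}.$$
When they hold, the image of $\Psi$ is contained in $\{x^2_w\}_w$, and $\Psi(x^2_w)=x^2_{F(w)}$. So $x^2_{w^*}$ is the only fixed point, and $G$ holds.

Finally, $Z\le2^r$ unless some funnel has more than two values, and $Z\le2^{rN}$ always. By (6),
$$\mathbb E\big[(1+Z)\mathbf 1_{\neg G}\big]\le2^{r+1}\beta+2^{rN+1}\cdot2r\cdot2^{-2sN}.$$
This is at most $2^{-s}$ when $C$ is large enough. ■

### C.3 The Reduction

By the Valiant–Vazirani theorem [18], NP = RP if some randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. We derive such an algorithm from an estimator as in Theorem 3(b).

Given $\varphi$, apply Lemma 4 and then Lemma 3. The resulting field has polynomially many attributes, and its constants $b$ and $\zeta$ depend only on $q$. By Markov's inequality, except with probability $2^{-s/2}$, the constructed circuit satisfies
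$$\mathbb E_\omega\big[(1+Z)\mathbf 1_{\neg G}\big]\le2^{-s/2}.$$
This has two consequences.

First, $\mathbb E|Z-1|\le2^{-s/2}$. By Lemma 3, we can supply the estimator with any polynomial number of observed rows, with negligible total error.

Second, $\Pi(\neg G)=\mathbb E[Z\,\mathbf 1_{\neg G}]/\mathbb EZ=o(1)$. Therefore, for each $i$,
$$w_i^*\Big(\frac1N\sum_{v\in U_i}p(z_v=1)-\frac12\Big)\ge\frac\delta4-o(1).$$

Each event $z_v=1$ has the form $X_v\in A$. Run the estimator on all these events, taking medians of repeated runs, so that with high probability every error is at most $q/24=\delta/8$. The average of the estimates over $U_i$ then lies above $1/2$ exactly when $w_i^*=1$. This recovers $w^*$ in randomized polynomial time. ■
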